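# Locality of the free energy for non-Poissonian spin glasses with log-concave couplings on unpredictable random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diluted Ising spin glasses with interactions of any order and independent, symmetric, log-concave couplings, for instance Gaussian ones. We call a random graph unpredictable if, after a small fraction of its connections is erased, a typical erased connection cannot be guessed from the rest. Along any locally convergent sequence of unpredictable graphs, we prove that the free energy converges at every temperature and that its limit depends only on the local limit. Degrees may be prescribed and edges may be strongly dependent. For these couplings, random bipartite regular graphs and high random lifts of any regular graph therefore have the free energy of the Bethe lattice. So do all but a fraction $e^{-cN\log N}$ of the regular graphs on $N$ vertices, up to any fixed error. The proof rests on a cavity estimate that holds on every graph after a small hierarchical perturbation.

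## 1. Introduction

The cavity method computes the free energy of a diluted spin glass from the neighbourhood of a typical spin. It takes no account of how the graph closes up at large distance. Yet long loops are the only source of frustration, which is why the Bethe lattice spin glass is defined on a random regular graph and not on a tree [1]. One should then ask whether a different closure of the same tree gives a different free energy.

Without random signs it can. An antiferromagnet is frustrated on a random regular graph and unfrustrated on a random bipartite one. With symmetric random couplings one expects the closure to be irrelevant, even where replica symmetry is broken.

The rigorous theory has mostly treated one ensemble at a time. The interpolation method [2] gave replica bounds for Poissonian graphs [3]. Franz, Leone and Toninelli [4] extended them to the configuration model with a general degree distribution. They also introduced a cut and paste of edges, which proves the existence of the thermodynamic limit for even interactions, and a family of self-averaging identities for multi-overlaps. These arguments were developed in [5, 6], and Coja-Oghlan and Perkins [7] obtained a variational formula on random regular graphs. Recently the Mézard–Parisi formula was proved for even interactions on Poissonian graphs [8, 9].

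These works use the exchangeability of the spins and the sign of a remainder. Between a bipartite and an ordinary regular graph, the sign gives only one inequality. Equality of free energies across families of graphs is known for ferromagnets [10], for spin glasses under a high-temperature spectral condition [11], and in limits of diverging degree [12, 13].

Here we obtain equality at fixed degree and at all temperatures, for symmetric log-concave couplings. We show that the remainder of a suitable cut and paste vanishes, so its sign plays no role. This covers odd interactions, and it covers ensembles with no exchangeability, provided that their edges are unpredictable.

Two existing ideas are essential. First, the law of the disorder given one spin configuration is log-concave, and gauge symmetry removes the conditioning. This has been used for fully connected and high-dimensional models; see [13, 14] and the references there. Second, multi-overlaps should be determined by the tree formed by the replicas. This is the central step of [8, 9]. Our Lemma 15 is a version of it that holds uniformly over all graphs. Induction on the number of replicas appears in [8], and small shifts of branching depths are, as far as we know, first used in [9].

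Section 2 states the results and the cavity estimate. Section 3 introduces the interpolations, and Section 4 deduces the theorems from them. Sections 5 and 6 prove the cavity estimate, and Section 7 discusses what remains open.

## 2. Models, results and notations

### 2.1 The models

A *graph* $G$ consists of $N$ spins, a finite set of clauses, and $n$ legs. Each clause owns at least one leg, and each leg $e$ is attached to a spin $i(e)$. In intermediate steps we also allow detached legs. The Hamiltonian is
$$
\mathcal H(S)=-\sum_a J_aS_{\partial a},\qquad S\in\{-1,1\}^N,
$$
where $S_{\partial a}$ is the product of $S_{i(e)}$ over the attached legs of $a$. A clause with one leg is a random field. Each clause has a mark, from a fixed finite set, which specifies the law of its coupling.

**Standing assumption.** The $J_a$ are independent, and each has an even, log-concave density.

We fix $\beta>0$ and work with the pressure
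$$
P(G)=E_J\log\Big(2^{-N}\sum_S e^{-\beta\mathcal H(S)}\Big).
$$
The free energy per spin is $-(P/N+\log2)/\beta$. Only the couplings are averaged, so $P(\mathbf G)$ is random when the graph $\mathbf G$ is. Put $B=\beta\max_aE|J_a|$. Then $0\le P\le Bn$, and changing the attachments of $r$ clauses changes $P$ by at most $2Br$.

Let $\mathcal B_R(e)$ be the isomorphism class of the marked neighbourhood of radius $R$ of the leg $e$, in the bipartite graph of spins and clauses. A sequence of graphs *converges locally* to $\mathcal T$ if, for every $R$, the law of $\mathcal B_R(e)$ at a uniform leg converges to a probability law $\mathcal T_R$. For random graphs we require this in probability, with $\mathcal T$ deterministic.

**Definition.** Let $\mathbf G_N$ be random graphs with deterministic sets of spins, marked clauses and legs, and with $N=O(n)$. Obtain $\mathbf G_N^\delta$ by detaching each leg independently with probability $\delta$. The sequence is *unpredictable* if, for every $\delta\in(0,1)$,
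$$
\frac1n\,E\sum_{e\ \mathrm{detached}}\ \max_i\Pr\big(i(e)=i\mid \mathbf G_N^\delta\big)\longrightarrow0 .
$$

The $M$-layer graph $M\!\cdot\!G$, or random lift [15], has $M$ copies of every spin and clause of $G$. Each leg $e$ receives an independent uniform permutation $\sigma_e$ of $\{1,\dots,M\}$, and its copy $(e,\alpha)$ is attached to the spin $(i(e),\sigma_e(\alpha))$.

A graph is *$(p,d)$-regular* if all clauses have $p$ legs and the same mark, and all spins have degree $d$.

### 2.2 Results

All statements are under the standing assumption and hold for every $\beta>0$.

**Theorem 1.** For every local limit $\mathcal T$ there is a number $f(\mathcal T)$ such that $P(\mathbf G_N)/n\to f(\mathcal T)$ in probability, for every unpredictable sequence $\mathbf G_N$ that converges locally to $\mathcal T$.

**Theorem 2.** Fix $p,d$. The pressure per leg of the $(p,d)$-regular configuration model has a limit $f_{p,d}$, and the following hold.

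1. Every unpredictable sequence of $(p,d)$-regular graphs satisfies $P(\mathbf G_N)/n\to f_{p,d}$ in probability.
2. There is a function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that for *every* $(p,d)$-regular graph $G$ and every $M$,
$$
\Big|\frac{EP(M\!\cdot\!G)}{Mn}-f_{p,d}\Big|\le\omega(1/M).
$$
3. For every $\varepsilon>0$ there is $c>0$ such that, in the configuration model and for large $N$,
$$
\Pr\big(|P(\mathbf G)/n-f_{p,d}|>\varepsilon\big)\le e^{-cN\log N}.
$$

The same statements hold for the coupling-averaged ground state energy, because $E_J\max_S(-\mathcal H)$ lies between $P/\beta$ and $(P+n\log2)/\beta$.

Part 3 also holds for uniform simple regular graphs, since simplicity has probability bounded below. No speed faster than $N\log N$ is possible unless the event is empty, because a single graph already has probability $e^{-O(N\log N)}$. For the antiferromagnet, the bipartite graphs give a deviation at speed $N$.

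Part 1 applies to random bipartite regular graphs. Part 2 applies to the layered Edwards–Anderson model on a torus of any dimension, uniformly in the side of the torus.

The configuration model is unpredictable whenever its maximal degree is $o(n)$. Theorem 1 therefore transfers what is known about it.

**Corollary 3.** Let an unpredictable sequence have the same local limit as a configuration model whose degree distribution converges together with its second moment. Then the two have the same limiting pressure per leg. In particular, for clauses of even arity $p$ with identically distributed couplings, the replica bounds of [4, 6] hold for the sequence. For $p=2$, standard Gaussian couplings and constant degree $d\ge3$, its limit is given by the variational formula of [7, Theorem 1.3].

The bounds of [6] are stated for bounded couplings and extend by truncation.

### 2.3 The cavity estimate

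We write $|\cdot|$ for the Euclidean norm. Fix $K\ge1$. A *port* is an ordered $K$-tuple $s$ of spins, and we equip the graph with any finite list of ports. A *bundle* is a $K$-tuple $c$ of detached legs that belong to $K$ different clauses. The graph $G^{c\to s}$ is obtained by attaching $c_\alpha$ to $s_\alpha$ for each $\alpha$.

**Proposition 4.** For every $\varepsilon>0$ there are constants $C,D$, depending only on $\varepsilon,K,\beta$ and the coupling laws, with the following property. To every graph with ports one can assign a number $P^*(G)$ and vectors $h_s(G)\in[-1,1]^D$, invariantly under isomorphisms, so that:

(a) $|P^*(G)-P(G)|$ is at most $\varepsilon$ times the number of ports.

(b) If $G,G'$ differ only in the attachments of $r$ clauses, then
$$
|P^*(G)-P^*(G')|\le2Br,\qquad \sum_s|h_s(G)-h_s(G')|^2\le Cr .
$$

(c) For every bundle $c$ and all probability vectors $\pi,\pi'$ on the ports,
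$$
\Big|\sum_s(\pi_s-\pi'_s)P^*(G^{c\to s})\Big|\le\varepsilon+C\Big(|\pi|+|\pi'|+\Big|\sum_s(\pi_s-\pi'_s)h_s(G)\Big|\Big).
$$

Thus two spread-out sets of ports with the same mean of $h$ are equally good partners for a leg. The proof is in Sections 5 and 6. We will combine (b) with the following lemma.

**Lemma 5.** Let $\mathbf G$ take values in a finite metric space, and suppose that every 1-Lipschitz $\varphi$ satisfies $Ee^{\lambda(\varphi-E\varphi)}\le e^{C_0n\lambda^2}$ for all $\lambda$. Let $\xi$ be vector-valued, with $|\xi(G)-\xi(G')|^2\le C_0\operatorname{dist}(G,G')$. Then every orthogonal projection $\mathsf Q$ of rank $r$ satisfies
$$
E|\mathsf Q(\xi-E\xi)|\le C(nr)^{1/4},
$$
where $C$ depends only on $C_0$.

*Proof.* For a unit vector $v$ and $\lambda>0$, the increments of $v\cdot\xi$ are at most $C(\lambda+\operatorname{dist}/\lambda)$. By infimal convolution, $v\cdot\xi$ is within $C\lambda$ of a $C/\lambda$-Lipschitz function. Maximize over a $1/2$-net of at most $5^r$ unit vectors in the range of $\mathsf Q$. This bounds the expectation by $C(\lambda+\sqrt{nr}/\lambda)$. Take $\lambda=(nr)^{1/4}$. ∎

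## 3. The interpolating models

### 3.1 From a graph to its layers

**Proposition 6.** Let $\mathbf G_N$ be unpredictable, and suppose that the degree of $i(e)$ at a uniform leg is tight. Then for every fixed $K$,
$$
\frac{EP(\mathbf G_N)}n-\frac{EP(K\!\cdot\!\mathbf G_N)}{Kn}\longrightarrow0 .
$$

*Proof.* Fix $\varepsilon,\delta$. Build $K$ layers over $\mathbf G_N^\delta$, taking each $\sigma_e$ uniform with probability $t$ and equal to the identity otherwise. Call the result $\hat G_t$. Its ports are the $K!N$ tuples $(i,\sigma)=((i,\sigma(\alpha)))_{\alpha\le K}$, and the copies of a detached leg form a bundle.

Up to errors $2B\delta Kn+\varepsilon K!N$, the quantity $EP^*(\hat G_t)$ equals $K\,EP(\mathbf G_N)$ at $t=0$ and $EP(K\!\cdot\!\mathbf G_N)$ at $t=1$. It suffices to bound its derivative by $(\varepsilon+o(1))n$, uniformly in $t$.

Let $\mu_e(i)=\Pr(i(e)=i\mid\mathbf G_N^\delta)$. With $\sigma$ a uniform permutation, the derivative is
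$$
\frac{1-\delta}{\delta}\,E\sum_{e\ \mathrm{detached}}\sum_i\mu_e(i)\Big[P^*\big(\hat G_t^{\,e\to(i,\sigma)}\big)-P^*\big(\hat G_t^{\,e\to(i,\mathrm{id})}\big)\Big].
$$
Apply (c) to each $e$. Unpredictability gives $E\sum_e|\mu_e|^2=o(n)$, so the terms $|\pi|+|\pi'|$ contribute $o(n)$.

Relabelling the layers conjugates all the $\sigma_e$ and preserves their law. Hence $E[h_{(i,\sigma)}\mid\mathbf G_N^\delta]$ does not depend on $\sigma$. Fix $\sigma$ and one coordinate of $h$, and let $\xi_i$ be that coordinate of $h_{(i,\sigma)}$ minus its conditional mean. It remains to prove
$$
E\sum_e|(\mu\xi)_e|=o(n),\tag{1}
$$
where $\mu$ is the matrix with rows $\mu_e$.

The column sums of $\mu$ are at most $E[\deg i\mid\mathbf G_N^\delta]$. By Jensen's inequality, the columns with sum above $A$ have expected total mass at most
$$
2E\sum_i(\deg i-A/2)_+\le2n\Pr(\deg i(e)>A/2).
$$
Deleting them leaves a matrix $\mu'$ with operator norm at most $\sqrt A$. Its squared Hilbert–Schmidt norm has expectation $o(n)$.

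Let $\mathsf Q$ project on the first $r=\lceil\eta n\rceil$ right singular vectors of $\mu'$, or on all of them if there are fewer. Then
$$
|\mu'\xi|\le\sqrt A\,|\mathsf Q\xi|+2\sqrt{N/r}\;\|\mu'\|_{HS}.
$$
Given $\mathbf G_N^\delta$ the permutations are independent, so Lemma 5 applies with the Hamming distance. We get
$$
E\sum_e|(\mu'\xi)_e|\le\sqrt n\,E|\mu'\xi|\le Cn\sqrt A\,\eta^{1/4}+o(n).
$$
Letting $N\to\infty$, then $\eta\to0$, then $A\to\infty$ proves (1). ∎

### 3.2 Coloured ensembles

A *coloured ensemble* $\mathcal E$ consists of spins with sockets and marked clauses with legs. Every socket and every leg has a colour in a finite set $\mathcal X$. Within each colour we take a uniform maximal matching of legs to sockets, and unmatched legs stay detached. We write $P(\mathcal E)$ for the expected pressure. These are the multi-edge-type ensembles of coding theory [16].

Unless the colours are drawn at random, we assume that $\mathcal E$ is balanced: colour $x$ has $n_x\ge1$ legs and $n_x$ sockets. We use two elementary facts.

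**(M1)** Adding one leg or one socket changes a uniform maximal matching on at most two legs, under a suitable coupling. Indeed, the new element takes a uniform free partner if there is one. Otherwise it replaces a uniform matched element with the appropriate probability.

**(M2)** Consider a random colour-preserving partial matching. Suppose that its law is invariant under the colour-preserving permutations of the legs, or under those of the sockets. Then it can be coupled with the uniform maximal matching so that they differ on at most twice as many legs as it has unmatched elements. Indeed, it is uniform given the sets of matched elements, and (M1) adds the others.

The *type* of a spin or clause is its multiset of colours, together with its mark if it is a clause. By (M1), recolouring one socket or leg changes $P(\mathcal E)$ by at most $8B$. Adding a node with $r$ sockets or legs changes it by at most $4Br$.

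For a map $\chi$ defined on $\mathcal X$, let $\mathcal E/\chi$ be the ensemble recoloured by $\chi$. Let $M\mathcal E$ consist of $M$ copies of every node, with the same colours. A graph $G$ is the ensemble in which each leg has its own colour, and then $MG$ is the $M$-layer graph.

### 3.3 Cut and paste between colours

Fix $\varepsilon,\delta\in(0,1)$. Apply Proposition 4 with $K=1$ and one port for each socket. In this subsection $C$ may depend on $\varepsilon,\delta$, but not on $\mathcal E$.

A *kernel* is a stochastic matrix $\Pi$ on $\mathcal X$ with $\sum_xn_x\Pi(x,x')=n_{x'}$. It defines a random graph as follows. Independently, each leg of colour $x$ makes no request with probability $\delta$, and otherwise requests a colour drawn from $\Pi(x,\cdot)$. The requests for each colour are then matched, uniformly and maximally, with the sockets of that colour.

Let $F_x$ be the set of sockets of colour $x$ that stay free, and put
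$$
\psi(\Pi)=EP^*,\qquad \bar h_x(\Pi)=\frac1{\delta n_x}E\sum_{s\in F_x}h_s .
$$
Let $I$ be the identity kernel. For a map $\chi$, let $\Pi_\chi(x,\cdot)$ be the law proportional to $n_{x'}$ on $\{x':\chi(x')=\chi(x)\}$.

**Lemma 7.** Let $\theta\in(0,1]$, and suppose that $\Pi_t=\Pi+t\theta(\Pi_\chi-I)$ is a kernel for $0\le t\le1$. Then
$$
\Big|\frac{d\psi(\Pi_t)}{dt}\Big|\le\theta n\Big[\varepsilon+C\Big(\frac{|\mathcal X|}n\Big)^{1/4}\Big]+\theta C\sum_{x,x'}n_x\Pi_\chi(x,x')\,|\bar h_x(\Pi_t)-\bar h_{x'}(\Pi_t)|,\tag{2}
$$
$$
\sum_xn_x|\bar h_x(\Pi_t)-\bar h_x(\Pi)|\le Cn\sqrt\theta .\tag{3}
$$

*Proof.* Measure distance by the number of legs matched differently, and put $\xi_s=h_s\mathbf 1\{s\text{ free}\}$. By (b), $|\xi(G)-\xi(G')|^2\le C\operatorname{dist}(G,G')$. By (M1), the graphs for $\Pi_t$ and $\Pi$ can be coupled at expected distance at most $4\theta n$. The Cauchy–Schwarz inequality now gives (3).

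Reveal the requests one at a time, and then the partners one at a time. By (M1) and switching, a 1-Lipschitz function has bounded martingale increments, so the hypothesis of Lemma 5 holds. Project $\xi$ on the vectors that are constant on colours. With
$$
\rho_x=n_x^{-1/2}+n_x^{-1}E\Big|\sum_{s\in F_x}h_s-\delta n_x\bar h_x\Big|,
$$
we obtain
$$
\sum_xn_x\rho_x\le Cn(|\mathcal X|/n)^{1/4}.\tag{4}
$$

Since the requests are independent,
$$
\frac{d\psi}{dt}=\theta(1-\delta)\sum_c\sum_{x'}\Pi_\chi(x(c),x')\Big(E[P^*\mid c\text{ requests }x']-E[P^*\mid c\text{ requests }x(c)]\Big),
$$
where $c$ runs over the legs and $x(c)$ is the colour of $c$.

Consider the graph in which $c$ makes no request. It is within distance two of the unconditioned graph. By (b), passing from one to the other changes $\sum_{s\in F_x}h_s$ by at most $C\sqrt{n_x}$.

The number of requests for $x$ has mean $(1-\delta)n_x$ and variance at most $n_x$. So in either graph $E\big||F_x|-\delta n_x\big|\le C\sqrt{n_x}$, and $|F_x|\ge\delta n_x/2$ except with probability $Cn_x^{-1/2}$. On that event, the average of $h$ over $F_x$ is within $C\rho_x$ of $\bar h_x$ in mean.

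When $F_x$ is nonempty, a request for $x$ attaches $c$ to a uniform element of $F_x$. Apply (c) with $\pi,\pi'$ uniform on $F_{x(c)}$ and $F_{x'}$, and use the bound $8B$ on the exceptional event. The difference of conditional expectations above is at most
$$
\varepsilon+C\big(|\bar h_{x(c)}-\bar h_{x'}|+\rho_{x(c)}+\rho_{x'}\big)
$$
in absolute value. Summing and using (4) gives (2). ∎

The next lemma identifies the endpoints of our interpolations. Given maps $\chi_1,\dots,\chi_q$, form $\mathcal E_\chi$ as follows. Each socket and each leg draws an independent uniform label $j\le q$, and its colour $x$ is replaced by $(j,\chi_j(x))$. For $q=1$ this is $\mathcal E/\chi_1$.

**Lemma 8.** For $\Pi=q^{-1}\sum_j\Pi_{\chi_j}$,
$$
|\psi(\Pi)-EP(\mathcal E_\chi)|\le(\varepsilon+4B\delta)n+C\sqrt{qn|\mathcal X|}.
$$

*Proof.* Replacing $P^*$ by $P$ and making every leg issue a request costs at most $(\varepsilon+4B\delta)n$.

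Now let each leg draw its label $j$, and then $x'$ from $\Pi_{\chi_j}(x,\cdot)$. Match it with a socket of colour $x'$ and label $j$, uniformly and maximally. The expected number of unmatched elements is at most $2\sqrt{qn|\mathcal X|}$.

Given the requested colours, this matching is invariant in law under permutations of the sockets of each colour $x'$. Given all the labels, it is invariant in law under permutations of the legs of each colour $(j,\chi_j)$. By (M2) it is close to both of the models being compared. ∎

## 4. Thermodynamic limit and locality

### 4.1 Merging symmetric colours

A permutation of $\mathcal X$ is a *symmetry* of $\mathcal E$ if it preserves the number of nodes of each type. For a group $\Gamma$ of symmetries, let $\mathcal E/\Gamma$ be the ensemble coloured by orbits.

**Proposition 9.** There is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $\beta$ and the coupling laws, such that
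$$
|P(\mathcal E)-P(\mathcal E/\Gamma)|\le n\,\omega(|\mathcal X|/n).
$$

*Proof.* Interpolate from $I$ to $\Pi_\chi$, where $\chi$ is the orbit map. Each intermediate model is invariant in law under $\Gamma$. Hence $\bar h_x$ is constant on orbits, and the last term of (2) is zero. With Lemma 8, the difference is at most
$$
n\big[3\varepsilon+8B\delta+C(\varepsilon,\delta)(|\mathcal X|/n)^{1/4}\big].
$$
Take the infimum over $\varepsilon,\delta$. ∎

Apply this to $M'$ copies of $M\mathcal E$ with disjoint sets of colours, and to the group that permutes the copies. It shows that $P(M\mathcal E)/(Mn)$ is a Cauchy sequence in $M$. Its limit $f(\mathcal E)$ satisfies
$$
\Big|\frac{P(M\mathcal E)}{Mn}-f(\mathcal E)\Big|\le\omega\Big(\frac{|\mathcal X|}{Mn}\Big),\qquad f(\mathcal E/\Gamma)=f(\mathcal E).\tag{5}
$$

The number $f(\mathcal E)$ depends only on the *profile* of $\mathcal E$, meaning the number of nodes of each type per leg. Every balanced profile with finitely many nonzero rational entries is realized by some ensemble. By (M1), $f$ is Lipschitz in total variation, as a function of the laws of the node type seen from a uniform socket and from a uniform leg.

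### 4.2 Merging colours without symmetry

Let $\phi$ map $\mathcal X$ to a set of coarse colours. The *kind* $\kappa$ of a node is its type in $\mathcal E/\phi$; spins and clauses have different kinds. Let $n_{\kappa,x}$ count the sockets or legs of colour $x$ in nodes of kind $\kappa$. Define $n_{\kappa,y}$ and $n_y$ in the same way for coarse colours $y$, and put
$$
\Delta=\sum_{\kappa,x}\Big|n_{\kappa,x}-n_{\kappa,\phi(x)}\frac{n_x}{n_{\phi(x)}}\Big| .
$$
Thus $\Delta=0$ means that, given the coarse colour, the fine colour says nothing about the kind of the node.

**Proposition 10.** $|f(\mathcal E)-f(\mathcal E/\phi)|\le4B\Delta/n$.

*Proof.* Pass to a multiple of $\mathcal E$. Recolouring $\Delta/2$ sockets and legs within their coarse colours makes $\Delta=0$ and preserves every $n_x$. This changes $f$ by at most $4B\Delta/n$, so we may assume $\Delta=0$. We now create a symmetry by passing to a cover, in the spirit of Leighton's theorem [17].

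For each kind $\kappa$, list its coarse colours as $y_1,\dots,y_d$. Take a uniform node of this kind, and list its sockets or legs in a uniformly random compatible order. Their colours form a random tuple $(x_1,\dots,x_d)$. Since $\Delta=0$, the colour $x_l$ has law $n_x/n_{y_l}$ on $\phi^{-1}(y_l)$.

All these laws are rational, so we can realize them on one finite set $\Omega$ with the uniform measure. Let $a_y:\Omega\to\phi^{-1}(y)$ have law $n_x/n_y$. Let $(b_{\kappa,1},\dots,b_{\kappa,d}):\Omega\to\mathcal X^d$ have the law of the tuple. The maps $a_{y_l}$ and $b_{\kappa,l}$ have the same law, so some permutation $\rho$ of $\Omega$ satisfies $a_{y_l}\circ\rho=b_{\kappa,l}$.

Choose such permutations $\rho_1,\dots,\rho_d$ uniformly and independently, and let $\sigma$ be an independent uniform permutation of $\Omega$. Define a profile $\mathcal E_1$ by giving the nodes of kind $\kappa$ the colours
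$$
(y_l,\rho_l\circ\sigma),\qquad l=1,\dots,d,
$$
in these proportions. It is balanced, because each $\rho_l\circ\sigma$ is uniform. Right composition with any fixed permutation is a symmetry, and the quotient by all of these is $\mathcal E/\phi$.

Fix $o\in\Omega$. The quotient of $\mathcal E_1$ by the stabilizer of $o$ is a profile $\mathcal E_2$ with colours $(y_l,\rho_l(w))$, where $w=\sigma(o)$ is uniform. Given $w$, the $\rho_l(w)$ are independent and uniform on the fibres $a_{y_l}^{-1}(b_{\kappa,l}(w))$. So permutations within the fibres of each $a_y$ are symmetries of $\mathcal E_2$, and the quotient by them is $\mathcal E$. By (5),
$$
f(\mathcal E/\phi)=f(\mathcal E_1)=f(\mathcal E_2)=f(\mathcal E).\qquad∎
$$

### 4.3 Continuity in the local topology

**Proposition 11.** If two deterministic sequences $G_N,G'_N$ have the same local limit, then $f(G_N)-f(G'_N)\to0$.

*Proof.* We merge colours a little at a time, until boundedly many remain. It suffices to find, within any subsequence, a further subsequence along which the difference is arbitrarily small.

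Fix $\varepsilon,\delta$ and let $C$ be as in Lemma 7. Choose $q$ with $C^2/\sqrt q\le\varepsilon$. The vectors $\bar h_x$ lie in a fixed bounded subset of $\mathbb R^D$. Divide it into finitely many cells of diameter at most $\varepsilon/C$.

We work with the ensembles $M_NG_N$, whose colours are the legs $e$ of $G_N$. The integer $M_N\to\infty$ is specified below. Set $\Pi^0=I$. For $j=1,\dots,q$, do the following for both sequences.

- Let $\zeta_j(e)$ be the cell containing $\bar h_e(\Pi^{j-1})$.
- Pass to a subsequence along which $(\zeta_j(e),\mathcal B_R(e))$, with $e$ uniform, converges in law for every $R$. Denote the limit by $(\zeta_j,\mathcal B_\infty)$.
- By martingale convergence, choose a finite-valued function $\tau_j$ of some finite neighbourhood such that
$$
E\big\|\Pr(\zeta_j\in\cdot\mid\mathcal B_\infty)-\Pr(\zeta_j\in\cdot\mid\tau_j)\big\|_1\le\varepsilon .\tag{6}
$$
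Use the same $\tau_j$ for both sequences.
- Put $\chi_j=(\zeta_j,\tau_j)$ and $\Pi^j=\Pi^{j-1}+(\Pi_{\chi_j}-I)/q$.

By (2) and (3), each step changes $\psi$ by at most $(4\varepsilon+o(1))/q$ per leg. The final kernel is $q^{-1}\sum_j\Pi_{\chi_j}$.

Let $\mathcal E_N$ be the profile obtained from $G_N$ by giving each socket and leg $e$ the colour $(j,\zeta_j(e),\tau_j(e))$, with independent uniform labels $j$. By the law of large numbers and (5), the pressure per leg of $(MG_N)_\chi$ tends to $f(\mathcal E_N)$ as $M\to\infty$. For each $N$ there are finitely many possible partitions $\chi_j$, so we can fix $M_N$ in advance to make this error $o(1)$ for all of them. Lemma 8 gives
$$
|f(G_N)-f(\mathcal E_N)|\le6\varepsilon+8B\delta+o(1).
$$

Now forget $\zeta$, using $\phi(j,\zeta,\tau)=(j,\tau)$. For a large enough fixed $R$, the kind of either endpoint of $e$ is a function of $\mathcal B_R(e)$ and of the independent labels. Jensen's inequality gives
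$$
\frac\Delta n\le\frac2q\sum_jE\big\|\Pr(\zeta_j(e)\in\cdot\mid\mathcal B_R(e))-\Pr(\zeta_j(e)\in\cdot\mid\tau_j(e))\big\|_1\le2\varepsilon+o(1),
$$
where the last step uses (6). By Proposition 10, forgetting $\zeta$ changes $f$ by at most $8B\varepsilon+o(1)$.

The profile of $\mathcal E_N/\phi$ is determined by the law of $\mathcal B_R(e)$. Its limit in total variation is therefore the same for the two sequences. Since $\varepsilon,\delta$ were arbitrary, the proof is complete. ∎

### 4.4 Proof of the theorems

*Proof of Theorem 1.* By Proposition 11, $f(G_N)$ converges whenever $G_N$ converges locally, and the limit $f(\mathcal T)$ depends only on $\mathcal T$. Hence $f(\mathbf G_N)\to f(\mathcal T)$ in probability. Proposition 6 and (5) give
$$
\limsup_N|EP(\mathbf G_N)/n-Ef(\mathbf G_N)|\le\omega(1/K)
$$
for every $K$. This proves convergence of the expectation.

Conditioning on an event of probability at least $c>0$ multiplies the success probability of any guess by at most $1/c$. It therefore preserves unpredictability, and it also preserves local convergence. If $P/n-f(\mathcal T)$ exceeded $\varepsilon$ with probability bounded below along a subsequence, conditioning on this event would contradict the convergence of the expectation. The same holds for deviations below $-\varepsilon$. ∎

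*Proof of Theorem 2.* Let $f_{p,d}$ be the value of $f$ at the regular profile with one colour. By (5), it is the limit of the expected pressure per leg in the configuration model. For any $(p,d)$-regular $G$, merging all colours gives $\Delta=0$. Hence $f(G)=f_{p,d}$. Part 2 is now (5), and part 1 follows as in the proof of Theorem 1.

Suppose that part 3 fails. Along a subsequence, the deviation event then has probability $e^{-o(n\log n)}$. Condition on it. The matching of legs to sockets has entropy at least $(1-o(1))\,n\log n$.

Detach legs with probability $\delta$, and reveal the sockets of the others. This reveals entropy at most $(1-\delta)n\log n$. By subadditivity, the conditional entropies of the sockets of the detached legs have expected sum at least $(\delta-o(1))\,n\log n$.

If the most likely spin for $e$ has conditional probability $u_e$, the entropy of its socket is at most $\log(2d)+(1-u_e)\log n$. Therefore $E\sum_eu_e=o(n)$. The conditioned sequence is unpredictable, which contradicts part 1. ∎

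## 5. Self-averaging on an arbitrary graph

We turn to Proposition 4. From now on the graph and its ports are deterministic.

### 5.1 The perturbation

Let $\varpi$ be the law on $(-1,1)$ with density proportional to $e^{-V}$, where $V(z)=-4\log(1-z^2)$. We use that $V''\ge8$, that $V'\in L^2(\varpi)$, and that the density vanishes at $\pm1$.

Consider formal coordinates
$$
Y=(y_1,\dots,y_K,z_1,z'_1,z_2,z'_2,\dots).
$$
Choose a sequence of pairs $(W_j,I_j)$. Here $W_j$ is a monomial in the coordinates preceding $z_j$, and $I_j=[r_j,r'_j)$ is a dyadic interval with $r'_j<1$. We require every pair of a monomial and such an interval to occur infinitely often. Put
$$
u_j=\eta_j(z_j+z'_j)W_j .
$$
Choose $\eta_j>0$ decreasing so fast that
$$
\sum_j\|u_j\|\le\min(\varepsilon,1),\qquad\sum_{i>j}\|u_i\|\le\eta_j/j .\tag{7}
$$
The norm is the supremum, over the cube, of $|u|+|\nabla u|+\|\nabla^2u\|_{op}$.

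Let $L$ be a power of two. Retain the longest initial segment of terms, of length at most $L$, whose intervals have endpoints in $\mathbb Z/L$. Let $u$ be their sum. Any fixed term is retained for all large $L$.

Give each port $s$ independent variables $g_{s,\alpha},z_{s,j},z'_{s,j}$ with law $\varpi$, and define
$$
Y_s=(g_{s,1}S_{s_1},\dots,g_{s,K}S_{s_K},z_{s,1},z'_{s,1},\dots),\qquad H=-\beta\mathcal H+\sum_su(Y_s).
$$
Each variable has a *level*. The couplings and the $g$'s have level $0$. The variables $z_{s,j}$ and $z'_{s,j}$ have levels $Lr_j$ and $Lr'_j$. The spins have level $L$ and a uniform prior.

With $m_l=l/L$, and with $E^0_l$ the prior average over level $l$, set
$$
\Phi_L=H,\qquad\Phi_{l-1}=\frac1{m_l}\log E^0_le^{m_l\Phi_l},\qquad P^*=E\Phi_0 .
$$
This recursion is monotone and commutes with adding constants. That proves (a) and the first part of (b).

Draw level $0$ from its prior. Then draw each level $l\ge1$ with density $e^{m_l(\Phi_l-\Phi_{l-1})}$ relative to its prior. We write $E$ for this law, and $E_l$, $\operatorname{Cov}_l$ for conditioning on the levels up to $l$.

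Differentiating the recursion, with respect to parameters of $H$ or to variables of level at most $l$, gives
$$
\partial\Phi_l=E_l\partial H,\qquad\partial\partial'\Phi_l=E_l\partial\partial'H+R_l(\partial H,\partial'H),\tag{8}
$$
where
$$
R_l(X,X')=\sum_{l'>l}m_{l'}E_l\big[(E_{l'}X-E_{l'-1}X)(E_{l'}X'-E_{l'-1}X')\big].
$$
As quadratic forms,
$$
m_{l+1}\operatorname{Cov}_l\le R_l\le\operatorname{Cov}_l .\tag{9}
$$

### 5.2 Log-concavity

We use two classical facts [18]. First, marginals of log-concave densities are log-concave. Second, suppose that a density is $e^{-3|y|^2}$ times a log-concave function. Then every 1-Lipschitz $\varphi$ has variance at most $1/6$ and satisfies $Ee^{\lambda(\varphi-E\varphi)}\le e^{\lambda^2/12}$.

**Lemma 12.** The law of $Y_s$ has density at most $e^2$ relative to the product of copies of $\varpi$. For every polynomial $W$ in the retained coordinates there is $C_W$, independent of the graph and of $L$, such that
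$$
\operatorname{Var}\sum_s\pi_sW(Y_s)\le C_W|\pi|^2,\qquad\sum_s|E_GW(Y_s)-E_{G'}W(Y_s)|^2\le C_Wr .
$$
Here $G,G'$ differ in the attachments of $r$ clauses.

*Proof.* The density of all the variables relative to their priors is $\exp(H-L^{-1}\sum_{l<L}\Phi_l)$. Removing the term $u(Y_s)$ changes it by a factor of at most $e^2$, and leaves $Y_s$ with the product law. This proves the first claim.

For $\tau\in\{-1,1\}^N$, consider the gauge transformation
$$
S\to\tau S,\qquad J_a\to\tau_{\partial a}J_a,\qquad g_{s,\alpha}\to\tau_{s_\alpha}g_{s,\alpha}.
$$
It preserves the priors, $H$ and every $\Phi_l$. Hence $\big((J_aS_{\partial a})_a,(Y_s)_s\big)$ is independent of $S$. Its law $\nu_G$ has density
$$
\exp\Big(H|_{S\equiv1}-\frac1L\sum_{l<L}\Phi_l\Big)\tag{10}
$$
relative to the priors.

The Hamiltonian is linear in $J$. Its Hessian in the port variables is block diagonal, with norm at most $1$. By (8), each $\Phi_l$ becomes convex on adding half the squared norm of the port variables. Since $V''\ge8$, the Lebesgue density of $\nu_G$ is $e^{-3\sum_s|Y_s|^2}$ times a log-concave function. The same holds after integrating out the couplings. The function $\sum_s\pi_sW(Y_s)$ has Lipschitz constant at most $C|\pi|$, which proves the variance bound.

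The term $H|_{S\equiv1}$ in (10) is the same for $G$ and $G'$. The $\Phi_l$ differ by at most $2\beta\sum|J_a|$, summed over the $r$ clauses. Each $|J_a|$ has its prior law, so the relative entropy of $\nu_{G'}$ with respect to $\nu_G$ is at most $2Br$.

For a unit vector $v$ and $\varphi=\sum_sv_sW(Y_s)$, the entropy inequality gives
$$
E_{G'}\varphi-E_G\varphi\le 2Br/\lambda+C\lambda\qquad(\lambda>0).
$$
Optimize over $\lambda$ and $v$. ∎

In [4], self-averaging is obtained for almost every value of the perturbation parameters. Lemma 12 requires no such choice, and this is what lets us preserve symmetries.

### 5.3 Replicas and an integration by parts identity

Let $T$ be a rooted tree with $k$ labelled leaves, all at depth $L$. Each vertex of depth $l$ carries a copy of the level-$l$ variables, drawn as above given its ancestors. Different children are conditionally independent. We write $E_T$ for this law, and use a superscript $b$ for evaluation along the path to the leaf $b$.

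The density relative to the priors is $e^U$, where
$$
U=\sum_{b\ \mathrm{leaf}}H^b-\sum_{v\ \mathrm{internal}}\lambda_v\Phi(v),\qquad\lambda_v=c(v)m_{|v|+1}-m_{|v|}.\tag{11}
$$
Here $c(v)$ is the number of children of $v$, $|v|$ is its depth, and $\Phi(v)$ is $\Phi_{|v|}$ evaluated on the path to $v$. The $\lambda_v$ are positive and sum to $k$. They equal $1/L$ at vertices with one child.

Fix a probability vector $\pi$ on the ports and a monomial $W$. Let $\mathsf C_l$ and $\mathsf R_l$ be the operators on $\ell^2(\pi)$ whose kernels are $\operatorname{Cov}_l(W(Y_s),W(Y_t))$ and $R_l(W(Y_s),W(Y_t))$.

Suppose that $W=W_j$, and write $\gamma=r'_j-r_j$. Let $LI_j$ be the set of levels $l$ with $l/L\in I_j$. Define
$$
\Theta_j(Y)=\frac{V'(z'_j)-V'(z_j)}{\gamma\eta_j},\qquad\overline W_s=\frac1{\gamma L}\sum_{l\in LI_j}E_lW(Y_s).
$$
The next identity will let us replace the conditional mean $\overline W_s$ by the one-replica observable $\Theta_j(Y_s)$.

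**Lemma 13.** Fix a path from the root of $T$ to a leaf that does not branch at any depth in $LI_j$. Evaluate $\Theta_j$, $\overline W_s$ and $\mathsf R_l$ along it. There are random variables
$$
\Lambda_s=\Theta_j(Y_s)-\overline W_s+O\big(k/(\gamma j)\big)
$$
with the following property. If $|f_s|\le1$ and the $f_s$ do not involve the variables $z_{\cdot,j},z'_{\cdot,j}$, then $\sum_s\pi_sf_s\Lambda_s$ has mean zero, and
$$
E_T\Big(\sum_s\pi_sf_s\Lambda_s\Big)^2=\frac1{\gamma^2L}\sum_{l\in LI_j}E_T\langle f,\mathsf R_lf\rangle+O\Big(\frac k{\gamma^2j}\Big)+O(C_{j,k}|\pi|^2).\tag{12}
$$
The implicit constants are absolute, and $C_{j,k}$ does not depend on the graph or on $L$.

*Proof.* Let $\partial_s=\partial/\partial z'_{s,j}-\partial/\partial z_{s,j}$, acting on the copies that lie on the chosen path. By (7), both $\partial u/\partial z_j$ and $\partial u/\partial z'_j$ equal $\eta_jW+O(\eta_j/j)$.

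At and below the path vertex of depth $Lr'_j$, the two main terms cancel. At the path vertices with depth in $LI_j$, only $z_{s,j}$ is present, and $\lambda_v=1/L$. No other vertex depends on these copies. From (8) and (11) we get, for $s\ne t$,
$$
\partial_sU=\gamma\eta_j\overline W_s+O(k\eta_j/j),
$$
$$
\partial_s\partial_tU=-\frac{\eta_j^2}L\sum_{l\in LI_j}R_l(W(Y_s),W(Y_t))+O(k\eta_j^2/j).
$$

Let $\varrho$ be the joint density, including the priors, and put $\Lambda_s=-\partial_s\log\varrho/(\gamma\eta_j)$. This has the stated form. Integration by parts produces no boundary terms. It gives $E_Tf_s\Lambda_s=0$ and, for $s\neq t$,
$$
E_Tf_sf_t\Lambda_s\Lambda_t=-(\gamma\eta_j)^{-2}E_Tf_sf_t\,\partial_s\partial_tU .
$$
Sum against $\pi_s\pi_t$. The diagonal terms contribute $O(C_{j,k}|\pi|^2)$, by the density bound of Lemma 12. ∎

For a quantity depending on $L$, the graph and $\pi$, write
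$$
\operatorname{Lim}=\limsup_{L\to\infty}\ \lim_{r\to0}\ \sup_{G,\ |\pi|\le r}.
$$

**Lemma 14.** For every monomial $W$,
$$
\operatorname{Lim}\ \frac1L\sum_{l<L}E\|\mathsf C_l\|_{HS}=0 .
$$

*Proof.* Use (12) for a single path, with $f_s=W(Y_s)$.

Approximate $W\Theta_j$ in $L^2$ by polynomials. Lemma 12 then shows that the variance of $\sum_s\pi_s(W\Theta_j)(Y_s)$ has $\operatorname{Lim}$ zero. Also $|\sum_s\pi_sf_s\overline W_s|\le1$. The left side of (12) is a variance, so its $\operatorname{Lim}$ is at most $(1+O(1/(\gamma j)))^2$.

On the right side, (9) and $E_l[f\otimes f]\ge\mathsf C_l$ give
$$
E\langle f,\mathsf R_lf\rangle\ge E\operatorname{tr}(\mathsf R_l\mathsf C_l)\ge m_{l+1}E\|\mathsf C_l\|_{HS}^2 .
$$
Let $j\to\infty$ along the occurrences of a fixed pair $(W,I)$, where $I$ has length $\gamma$. This yields
$$
\operatorname{Lim}\ \frac1L\sum_{l\in LI}m_{l+1}E\|\mathsf C_l\|_{HS}^2\le\gamma^2 .
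$$
Sum over the dyadic intervals of length $\gamma$. For the last one, use $\|\mathsf C_l\|_{HS}\le1$. The total is at most $2\gamma$, and $\gamma$ is arbitrary. Finally, the levels with $m_{l+1}\le\eta$ contribute at most $\eta$ to the average in the statement, so the weights $m_{l+1}$ can be removed. ∎

## 6. The remainder

### 6.1 Reduction of multi-overlaps to one replica

Define laws $\mathsf p_k$ on trees as follows. The law $\mathsf p_1$ gives the single path. Given $T$ with law $\mathsf p_k$, choose an internal vertex $v$ with probability $\lambda_v/k$, and attach to it a new path down to depth $L$. The result has law $\mathsf p_{k+1}$. These are the genealogies of Ruelle cascades [19].

At each step, the probability of creating a new branching vertex at a given depth is at most $1/L$. Hence, under $\mathsf p_k$ and for $\gamma\ge1/L$,
$$
\Pr(\text{there is a branching vertex at depth }l)\le k/L,\tag{13}
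$$
$$
\Pr(\text{two distinct branching vertices have depths within }2\gamma L)\le5k^2\gamma .\tag{14}
$$

Let $\mathbb E_k$ denote $E_T$ averaged over $T\sim\mathsf p_k$. Given monomials $A_1,\dots,A_k$, define the multi-overlap
$$
Q_\pi=\sum_s\pi_s\prod_{b=1}^kA_b(Y_s^b).
$$

**Lemma 15.** Fix $A_1,\dots,A_k$ and $\varepsilon'>0$. For every sufficiently large $L$ there are a finite set $\mathcal W$ of monomials and a constant $C$ such that, for all graphs and all $\pi,\pi'$,
$$
\mathbb E_k|Q_\pi-Q_{\pi'}|\le\varepsilon'+C\Big(|\pi|+|\pi'|+\sum_{W\in\mathcal W}\Big|\sum_s(\pi_s-\pi'_s)EW(Y_s)\Big|\Big).
$$

*Proof.* For $k=1$ this is Lemma 12. We argue by induction on $k$. By multilinearity, the induction hypothesis also holds for polynomials.

Let the last leaf be attached to the tree $T'\sim\mathsf p_{k-1}$ at the vertex $v$, of depth $\ell$. Put $W=A_k$ and $f_s=\prod_{b<k}A_b(Y^b_s)$. We remove the last leaf in three steps.

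*Step 1: replace the leaf by its conditional mean.* Given the variables on $T'$, the new branch is sampled from $v$. Therefore
$$
E_T\Big(\sum_s\pi_sf_s\big[W(Y_s^k)-E_\ell W(Y_s)\big]\Big)^2=E_T\langle f,\mathsf C_\ell f\rangle\le E\|\mathsf C_\ell\|_{HS}.
$$
By (13) and Lemma 14, the average of this over $T$ has $\operatorname{Lim}$ zero.

*Step 2: move to an interval without branching.* Fix $\gamma$, a negative power of two. Define $i$ by $i\gamma\le\ell/L<(i+1)\gamma$, and put $I=[(i-1)\gamma,i\gamma)$. Call $T$ good if $i\ge1$ and $T$ has no branching vertex with depth in $LI$. By (13) and (14), $T$ is bad with probability at most $6k^2\gamma$.

Let $\overline W_s$ be the average of $E_lW(Y_s)$ over $l\in LI$, along the path to $v$. By orthogonality of martingale increments,
$$
E\big(E_\ell W(Y_s)-\overline W_s\big)^2\le E\big(E_{(i+1)\gamma L}W(Y_s)-E_{(i-1)\gamma L}W(Y_s)\big)^2 .
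$$
The right side sums to at most $2$ over $i$, and each value of $i$ has probability at most $k\gamma$. So replacing $E_\ell W(Y_s)$ by $\overline W_s$ costs at most $2k\gamma$ in mean square.

*Step 3: measure the conditional mean on another leaf.* For each $i$, choose $j$ with $(W_j,I_j)=(W,I)$. Take it so large that $k/(\gamma^2j)\le\gamma^2$ and that $A_1,\dots,A_{k-1}$ involve only coordinates preceding $z_j$. Let $b<k$ be the first leaf of $T'$ below $v$.

For good $T$, apply Lemma 13 to $T'$ along the path to $b$. Since $\langle f,\mathsf R_lf\rangle\le\|\mathsf C_l\|_{HS}$, Lemma 14 shows that the main term of (12) has $\operatorname{Lim}$ zero, uniformly in $T'$. Thus we may replace $\overline W_s$ by $\Theta_j(Y^b_s)$, with an $L^2$ error whose $\operatorname{Lim}$ is $O(\gamma)$.

Choose a polynomial $\widetilde\Theta_i$ within $\gamma$ of $\Theta_j$ in $L^2$ of the product measure. By Lemma 12, replacing $\Theta_j$ by it costs $O(\gamma)$ more.

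On good trees we have now approximated $Q_\pi$ by
$$
Q_\pi^{i,b}=\sum_s\pi_s\,\widetilde\Theta_i(Y_s^b)\prod_{b'<k}A_{b'}(Y_s^{b'}),
$$
which involves only $T'$. The same holds for $\pi'$, with the same $i$ and $b$. On bad trees we use $|Q_\pi-Q_{\pi'}|\le2$.

The errors are bounded for fixed $\gamma$, and their $\operatorname{Lim}$ is $O(k^2\sqrt\gamma)$. So for every large $L$ there is $C$ such that
$$
\mathbb E_k|Q_\pi-Q_{\pi'}|\le O(k^2\sqrt\gamma)+C(|\pi|+|\pi'|)+\sum_{i,b}\mathbb E_{k-1}|Q^{i,b}_\pi-Q^{i,b}_{\pi'}| .
$$
Choose $\gamma$ small. The sum has finitely many terms, whose polynomials do not depend on $L$ or on the graph. Apply the induction hypothesis to each of them with sufficiently small error. ∎

### 6.2 The cost of attaching a bundle

**Lemma 16.** Let $X$ be a function of the variables along one path, with $0\le X\le\rho<1$, where $\rho$ depends only on level $0$. Adding $\log(1-X)$ to $H$ changes $\Phi_0$ by
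$$
-\sum_{k\ge1}\frac1k\,\mathbb E_k\Big[\prod_{b=1}^kX^b\ \Big|\ \text{level }0\Big].
$$

*Proof.* Condition on level $0$ and add $\log(1-tX)$ to $H$. Let $a_k(t)$ be the average of $\prod_bX^b/(1-tX^b)$ under the resulting $\mathbb E_k$. By (8), $d\Phi_0/dt=-a_1$.

In the density (11), the leaf factors cancel the denominators $1-tX^b$. So only the terms $\Phi(v)$ depend on $t$. Differentiating $\Phi(v)$ adds a leaf at $v$ with weight $\lambda_v$, and hence $a_k'=ka_{k+1}$.

The $k$-th derivative of $\Phi_0$ is therefore $-(k-1)!\,a_k$, with $|a_k(t)|\le(\rho/(1-|t|\rho))^k$. Thus $\Phi_0$ is analytic on $(-1/\rho,1/\rho)$. Its Taylor series at $0$ converges on this interval, and we evaluate it at $t=1$. ∎

*Proof of Proposition 4.* It remains to choose $L$ and $h$, and to prove (c) and the second part of (b).

Let $G^\circ$ be obtained from $G$ by detaching all the legs of the $K$ clauses of the bundle. Write $J_1,\dots,J_K$ for their couplings. Let $S^{(\alpha)}$ be the product of the spins on the other legs of the $\alpha$-th clause in $G$. The Boltzmann factor of these clauses in $G^{c\to s}$ is
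$$
\prod_{\alpha}e^{\beta J_\alpha S^{(\alpha)}S_{s_\alpha}}=e^{\beta\sum_\alpha|J_\alpha|}(1-X_s),\qquad0\le X_s\le\rho=1-e^{-2\beta\sum_\alpha|J_\alpha|}.
$$
Apply Lemma 16 in $G^\circ$. Since $\sum_kE\rho^k/k\le2BK$, we can truncate the series at some $k_0$ with error at most $\varepsilon/4$. The choice of $k_0$ is independent of the graph and of $L$.

Expand
$$
X_s=\sum_{\mathcal A\subset\{1,\dots,K\}}x_{\mathcal A}\prod_{\alpha\in\mathcal A}\operatorname{sign}(J_\alpha)\,S^{(\alpha)}S_{s_\alpha}.
$$
The coefficients satisfy $|x_{\mathcal A}|\le1$ and depend only on the $|J_\alpha|$.

In $G^\circ$, the signs of the $J_\alpha$ are uniform and independent of everything else. So in $\prod_bX_s^b$ only those choices $(\mathcal A_1,\dots,\mathcal A_k)$ survive in which each $\alpha$ occurs an even number of times. For these, the signs of the $g_{s,\alpha}$ cancel. We may then replace $S^b_{s_\alpha}$ by the sign of the coordinate $y_\alpha$ of $Y_s^b$. The remaining factors are bounded by one and do not depend on $s$.

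Consequently the left side of (c) is at most $\varepsilon/2$ plus a sum of terms $\mathbb E_k|Q_\pi-Q_{\pi'}|$. These are computed in $G^\circ$, with $k\le k_0$ and
$$
A_b=\prod_{\alpha\in\mathcal A_b}\operatorname{sign}(y_\alpha).
$$
The list of terms depends only on $K$ and $k_0$.

Approximate the sign in $L^1(\varpi)$ by a polynomial bounded by one on $[-1,1]$. By Lemma 12, we can make the total error at most $\varepsilon/4$. Apply Lemma 15 to the finitely many resulting terms, with total error $\varepsilon/4$, and fix one $L$ that works for all of them.

Let $\mathcal W$ collect all the monomials produced, and define
$$
h_s(G)=\big(E_GW(Y_s)\big)_{W\in\mathcal W}.
$$
Lemma 12 gives the second part of (b). We have also proved (c) with $h(G^\circ)$ in place of $h(G)$. By (b), replacing one by the other costs at most $C(|\pi|+|\pi'|)$. The whole construction is invariant under isomorphisms. ∎

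## 7. Summary and conclusions

For symmetric log-concave couplings, the free energy of a diluted spin glass on an unpredictable random graph depends only on the local limit of the graph. Bipartiteness and layered structure have no effect on it. On regular graphs, neither does conditioning on any event of probability $e^{-o(N\log N)}$. The replica bounds proved for the configuration model thus hold on a far larger class of graphs.

Each of the two hypotheses enters at one place. Log-concavity is used only in Lemma 12. It excludes $\pm J$ couplings and deterministic external fields, about which we prove nothing.

Unpredictability is used only in Proposition 6. The cavity estimate holds on every graph, but it controls spread-out sets of partners for a leg and says nothing about one prescribed partner. We do not know whether large girth alone can replace unpredictability. Part 3 of Theorem 2 bounds how rare a regular counterexample would have to be.
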